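# A Short Proof of Spectral Approximation in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Drineas, Upadhyay, Woodruff and Zhou showed that a spectral approximation of the last $W$ rows of a stream can be kept, as a set of rescaled rows, in nearly optimal space. We give a short proof of their approximation and space guarantees. The algorithm has one rule: when a stored row is negligible compared with the stored rows that came after it, a fair coin doubles its weight or deletes it. A determinant bounds the number of stored rows, with probability one. Accuracy follows from Jensen's inequality, because the weights, up to the first failure, are conditional expectations of independent weights. No matrix martingale inequality is needed.

We separately give a fast implementation. For rows of dimension $n$, it meets the running time stated by Braverman et al. when the accuracy parameter is $\epsilon\le n^{-1/5}$. For larger $\epsilon$ our time bound has an extra term. We explain why their argument does not remove this term, and why removing it would improve on the known offline algorithms.

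## 1 Introduction

A streaming algorithm reads its input once and keeps a small summary. In the sliding window model of Datar et al. [DGIM02], the summary must describe only the last $W$ items. When the items are rows of a matrix, the most useful summary is a spectral approximation, which preserves the length of every matrix-vector product.

Braverman et al. [BDU+19] maintain one by repeatedly downsampling the stored rows according to *reverse online leverage scores*. Their analysis carries a two-sided invariant that ties each row's cumulative sampling probability to its score in the true stream. These probabilities depend on earlier random choices, and the later version of the paper [BDM+20] handles this dependence with a matrix martingale argument. That version also gives a merge-and-reduce algorithm built on online coresets, which loses further logarithmic factors.

The same dependence arises without a window, in the resparsification scheme of Kelner and Levin [KL13]. Pachocki [Pac16] and Kyng et al. [KPPS17] resolve it in two stages. A matrix Chernoff bound controls the quadratic variation of a martingale, and the matrix Freedman inequality then controls the martingale. Freedman-type inequalities also underlie the analyses of online row sampling [CMP16, GKG+26]. This leads to the following question:

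> *Does the sliding window theorem require anything beyond independent row sampling?*

We show that Jensen's inequality and one determinant are all that must be added.

### 1.1 Our Contributions

Throughout, $\mathbf r_1,\mathbf r_2,\ldots\in\mathbb R^{1\times n}$ is a stream fixed in advance, and $\mathbf A$ is the matrix of its last $W$ rows at the query time. We adopt the hypotheses of [BDU+19, Theorem 1.2, restated as Theorem 4.5]:

**(H)** $W<n^p$ for a constant $p$, and every block of consecutive rows has its nonzero singular values between $1/\mathrm{poly}(W)$ and $\mathrm{poly}(W)$.

"With high probability" means with probability at least $1-n^{-q}$, for any desired constant $q$. Appendix A gives the remaining conventions.

**Theorem 1.1** (Space Efficient Spectral Approximation). *Assume (H) and let $0<\epsilon\le1$. There is a one-pass algorithm whose output $\mathbf M$ consists of rescaled rows of $\mathbf A$ and, with high probability, satisfies*

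$$(1-\epsilon)\mathbf A^\top\mathbf A\preceq\mathbf M^\top\mathbf M\preceq(1+\epsilon)\mathbf A^\top\mathbf A.\tag{1}$$

*It always stores $O(\frac{n}{\epsilon^2}\log^2n)$ rows and uses $O(\frac{n^2}{\epsilon^2}\log^2n)$ space. (See Section 2.)*

This contains the approximation and space guarantees of [BDU+19], where the space is $O(\frac{n^2}{\epsilon^2}\log n\log\frac n\epsilon)$ with high probability.

For the running time, let $|S|$ be the length of the stream, $\mathrm{nnz}$ its number of nonzero entries, and $\omega<2.38$ the exponent of matrix multiplication.

**Theorem 1.2** (Time Efficient Spectral Approximation). *Assume (H), let $0<\epsilon\le1$, and fix a constant $\gamma>0$. There is a one-pass algorithm that always uses $O(\frac{n^2}{\epsilon^2}\log^2n)$ space and, with high probability, outputs rescaled rows of $\mathbf A$ satisfying (1) in total time*

$$O\big(|S|+\mathrm{nnz}\cdot\log n+\mathrm{nnz}\cdot\epsilon^2n^{\omega-2+\gamma}\big).$$

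*(See Section 3.)*

**Remark 1.3** (What is not recovered). The time stated in [BDU+19] is $O(|S|\log^2\frac n\epsilon+\mathrm{nnz}\cdot\log\frac n\epsilon)$. Theorem 1.2 gives this for $\epsilon\le n^{-1/5}$. We do not prove it for all $\epsilon$, and the argument in [BDU+19] does not establish it either.

That argument projects the rows to $d=O(\log\frac n\epsilon)$ dimensions and computes leverage scores there. Such a projection does not preserve the scores. Each row of $\mathbf I_n$ has leverage score $1$ among itself and the later rows. After a Gaussian projection the rows are independent and identically distributed, so by symmetry the $j$-th newest has expected score $d/j$ for $j\ge d$.

Moreover, for $\epsilon=\frac12$ the stated time would reduce a dense, polynomially conditioned $n\log^3n\times n$ matrix to $O(n\log^2n)$ of its rows in time $\tilde O(n^2)$. The fastest offline algorithms known to us spend time $n^\omega$ on such inputs [CLM+15, CSWZ23]. Our extra term is this offline cost, up to $n^\gamma$, paid each time the memory fills.

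### 1.2 Overview of Our Techniques

**One rule.** From [BDU+19] we take the idea of comparing a row only with later rows. Every window that contains the row also contains those later rows, so expiration never invalidates the comparison. From [Pac16], where it is credited to Peng, we take the double-or-delete coin flip. We flip until no row is negligible.

**Space.** When the flipping ends, each stored row increases the determinant of the regularized Gram matrix of the later stored rows by a fixed factor. Hence there are few stored rows. This is the determinant argument of Cohen, Musco and Pachocki [CMP16], applied to the sample itself. We never compare with the scores of the true stream, and the sample size needs no tail bound.

**Accuracy.** Stop the algorithm at its first failure. Then keep flipping each row until it is deleted or reaches a ceiling that depends only on $\mathbf A$. Pachocki [Pac16, Lemma 4.1] observed that playing to the end in this way makes the rows independent. He used this to bound the quadratic variation in Freedman's inequality.

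The step we add is that the stopped weights are the *conditional expectation* of the completed weights. The error is convex in the weights, so a bound for the completed sample transfers directly to the algorithm. This removes both the quadratic variation and Freedman's inequality. Comparison by conditional expectation is a classical device, used for example by Hoeffding [Hoe63] for sampling without replacement.

**Organization of the rest of the paper.** Section 2 proves Theorem 1.1. Its only imported result is the matrix Bernstein inequality for independent sums, stated in Appendix A. Section 3 is needed only for the running time.

## 2 Space Efficient Algorithm

We use (H) only to fix two numbers $\lambda\le1\le L$, with $1/\lambda$ and $L$ polynomial in $n$, such that $\lambda\le\sigma_{\min}(\mathbf A)^2$ and $\|\mathbf r_i\|^2\le L$ for all $i$. Let $U=n^c$ for a sufficiently large constant $c$, and set

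$$\delta=\frac{\epsilon^2}{200\ln U},\qquad D=n\log_2\Big(1+\frac{WUL}{\lambda}\Big)=\Theta(n\log n).$$

Each stored row $\mathbf r_i$ carries its timestamp $i$ and a weight $w_i$. To **flip** a row is to toss a fresh fair coin, doubling $w_i$ on heads and setting $w_i=0$ on tails.

**Definition 2.1** (Scores). The *score* of a stored row $i$ is

$$\ell_i=w_i\,\mathbf r_i\mathbf G_i^{-1}\mathbf r_i^\top,\qquad\text{where}\quad\mathbf G_i=\lambda\mathbf I+\sum_{\text{stored }j>i}w_j\mathbf r_j^\top\mathbf r_j .$$

Equivalently, $\ell_i$ is the least number with $w_i\mathbf r_i^\top\mathbf r_i\preceq\ell_i\mathbf G_i$.

### 2.1 Algorithm

**Algorithm 1** DOUBLE-OR-DELETE

When row $\mathbf r_t$ arrives:

1. Delete row $t-W$ if it is stored.
2. If $\mathbf r_t\neq0$, store it with weight $w_t=1$.
3. While some stored row has score at most $\delta$, flip one such row.

A row is deleted as soon as its weight is $0$ or exceeds $U$. On a query, output the matrix $\mathbf M$ whose rows are $\sqrt{w_i}\,\mathbf r_i$ for the stored $i$.

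Each row is flipped at most $1+\log_2U$ times, so Step 3 terminates. The limit $U$ is there to make the space bound hold with probability one on streams of any length.

### 2.2 Analysis

We first bound the number of rows.

**Lemma 2.2** (Sum of scores is bounded). *The stored rows always satisfy $\sum_i\min(1,\ell_i)\le D$.*

*Proof.* Add the matrices $w_i\mathbf r_i^\top\mathbf r_i$ to $\lambda\mathbf I$ one at a time, newest first. Since $\det(\mathbf G_i+w_i\mathbf r_i^\top\mathbf r_i)=(1+\ell_i)\det\mathbf G_i$,

$$\prod_i(1+\ell_i)=\det\big(\mathbf I+\mathbf M^\top\mathbf M/\lambda\big)\le(1+WUL/\lambda)^n .$$

Take logarithms and use $\min(1,x)\le\log_2(1+x)$ for $x\ge0$. ∎

The next lemma is the main step. It does not mention windows.

**Lemma 2.3** (Errors do not accumulate). *Fix nonzero rows $\mathbf a_1,\ldots,\mathbf a_m\in\mathbb R^{1\times n}$ and let $\mathbf K=\lambda\mathbf I+\sum_i\mathbf a_i^\top\mathbf a_i$. Let $8\delta\le\eta\le1$. A process starts with all weights equal to $1$ and flips rows one at a time. Its choices, including when to stop, may depend on earlier flips and on independent randomness. Suppose that it flips row $i$ only when $w_i>0$ and*

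$$w_i\mathbf a_i^\top\mathbf a_i\preceq\delta\Big(\lambda\mathbf I+\sum_{j=1}^mw_j\mathbf a_j^\top\mathbf a_j\Big).\tag{2}$$

*Then, with probability at least $1-2nm\,e^{-\eta^2/(48\delta)}$, at all times*

$$-\eta\mathbf K\preceq\sum_i(w_i-1)\mathbf a_i^\top\mathbf a_i\preceq\eta\mathbf K.$$

*Proof.* Let $\mathbf V_i=\mathbf K^{-1/2}\mathbf a_i^\top\mathbf a_i\mathbf K^{-1/2}$, so that $\sum_i\mathbf V_i\preceq\mathbf I$, and define the convex function

$$f(w)=\Big\|\sum_i(w_i-1)\mathbf V_i\Big\|.$$

Halt the process as soon as $f(w)>\eta$. We must bound the probability that this happens.

*Ceilings.* Let $c_i$ be the least number in $\{1,2,4,\ldots\}$ with $c_i\|\mathbf V_i\|>2\delta$. While $f(w)\le\eta$, the right side of (2) is at most $2\delta\mathbf K$. So a row about to be flipped has $w_i\|\mathbf V_i\|\le2\delta$, and hence $w_i<c_i$. Thus the halted process flips row $i$ at most $\log_2c_i$ times. From now on, $w$ denotes its final weights and $\mathcal F$ its history.

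*Completion.* Give each row its own sequence of coins, which its flips read in order. Let $z_i=c_i$ if the first $\log_2c_i$ coins of row $i$ are all heads, and let $z_i=0$ otherwise. The $z_i$ are independent with mean $1$. If $c_i=1$ then $z_i=1$, and otherwise $c_i\|\mathbf V_i\|\le4\delta$ by minimality. The triangle inequality and Lemma A.2 therefore give

$$f(z)\le4\delta m\le\frac{\eta m}{2}\qquad\text{and}\qquad\Pr\Big[f(z)>\frac\eta2\Big]\le2n\,e^{-\eta^2/(48\delta)}.\tag{3}$$

*Comparison.* Given $\mathcal F$, the unread coins are still fair and independent. If $w_i=0$ then $z_i=0$. Otherwise $z_i=c_i$ exactly when the next $\log_2(c_i/w_i)$ coins are heads, which has probability $w_i/c_i$. Hence $\mathbb E[z\mid\mathcal F]=w$. By Jensen's inequality and (3),

$$f(w)\le\mathbb E[f(z)\mid\mathcal F]\le\frac\eta2+\frac{\eta m}2\Pr\Big[f(z)>\frac\eta2\;\Big|\;\mathcal F\Big].$$

If $f(w)>\eta$, the conditional probability on the right exceeds $1/m$. By Markov's inequality, $\Pr[f(w)>\eta]\le m\Pr[f(z)>\eta/2]$, and (3) completes the proof. ∎

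We now combine the two lemmas.

*Proof of Theorem 1.1.* After Step 3 every score exceeds $\delta$. By Lemma 2.2, at most $D/\delta+1=O(\frac n{\epsilon^2}\log^2n)$ rows are stored at any time. The scores can be computed in $O(n^2)$ additional space.

For accuracy, fix the query time and consider the nonzero rows of $\mathbf A$. None of them expires by that time. As in [KPPS17], regard those that have not yet arrived as having weight $1$.

When the algorithm flips a row $i$ of $\mathbf A$, we have $w_i\mathbf r_i^\top\mathbf r_i\preceq\delta\mathbf G_i$. Every row appearing in $\mathbf G_i$ is newer than row $i$ and so belongs to $\mathbf A$. Hence (2) holds. We apply Lemma 2.3 with $\eta=\epsilon/2$, treating the coins of older rows as independent randomness and stopping if a weight in $\mathbf A$ exceeds $U$.

A given weight ever exceeds $U$ with probability less than $1/U$. So, except with probability at most $(2n+1)W/U$, no row of $\mathbf A$ is deleted for that reason and

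$$\big|\,\|\mathbf M\mathbf x\|^2-\|\mathbf A\mathbf x\|^2\,\big|\le\frac\epsilon2\big(\|\mathbf A\mathbf x\|^2+\lambda\|\mathbf x\|^2\big)\qquad\text{for all }\mathbf x.$$

For $\mathbf x$ orthogonal to $\ker\mathbf A$, we have $\lambda\|\mathbf x\|^2\le\|\mathbf A\mathbf x\|^2$, so the right side is at most $\epsilon\|\mathbf A\mathbf x\|^2$. Both $\mathbf A$ and $\mathbf M$ vanish on $\ker\mathbf A$, so (1) follows. ∎

## 3 Time Efficient Algorithm

Lemma 2.3 allows the flips to occur in any order and at any time. We may therefore postpone them until the memory is full, and we may choose them using approximate scores.

### 3.1 Constant Factor Approximation to the Scores

The following routine is assembled from standard devices: a decreasing sequence of regularizers [LMP13, KLM+14], random projection *after* multiplying by an inverse [SS11], and the recursive least squares update.

**Lemma 3.1** (Scores can be estimated quickly). *Suppose the stored rows have $b$ nonzero entries in total. In time $O(b\log n+n^{\omega+\gamma})$ and space $O(b+n^2)$, one can compute numbers $\tilde\ell_i$ that, with probability at least $1-1/U$, satisfy $\ell_i\le\tilde\ell_i\le9\ell_i$ for all stored $i$.*

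*Proof.* List the rows of $\mathbf M$ newest first as $\mathbf a_1,\ldots,\mathbf a_N$, where $N\le\min(b,W)$. For $\mu\ge\lambda$, put

$$\mathbf G_i(\mu)=\mu\mathbf I+\sum_{j<i}\mathbf a_j^\top\mathbf a_j,\qquad\ell_i(\mu)=\mathbf a_i\mathbf G_i(\mu)^{-1}\mathbf a_i^\top.$$

Let $\rho=n^{\gamma/2}$, and choose $J=O(1)$ with $\rho^J\lambda\ge WUL$. We compute estimates in $[\ell_i(\mu),9\ell_i(\mu)]$ for $\mu=\rho^J\lambda,\ldots,\rho\lambda,\lambda$ in turn. For the first value, $\mu\mathbf I\preceq\mathbf G_i(\mu)\preceq2\mu\mathbf I$, so $\|\mathbf a_i\|^2/\mu$ works.

Now suppose we have the estimates for $\rho\mu$. Since $\mathbf G_i(\mu)\preceq\mathbf G_i(\rho\mu)\preceq\rho\,\mathbf G_i(\mu)$, multiplying them by $\rho$ gives numbers $u_i\in[\ell_i(\mu),9\rho\,\ell_i(\mu)]$. We sharpen these as follows, with $k=O(\log n)$ a sufficiently large integer.

*Sampling.* Select each $\mathbf a_i$ independently with probability $\pi_i=\min(1,ku_i)$ and rescale it by $\pi_i^{-1/2}$. Call the selected rows $\mathbf x_1,\mathbf x_2,\ldots$, in order. They are used only inside this routine.

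Since $\ell_i(\mu)\le\ell_i(\lambda)$, Lemma 2.2 gives $\sum_i\pi_i\le9\rho kD$. By the Chernoff bound, at most $18\rho kD$ rows are selected, except with probability $e^{-k}$. If more are selected, we give up and return arbitrary estimates.

Let $\mathbf P_j=\mu\mathbf I+\sum_{l\le j}\mathbf x_l^\top\mathbf x_l$, and let $j(i)$ be the number of rows selected before $\mathbf a_i$. For $l<i$ we have $\mathbf a_l\mathbf G_i(\mu)^{-1}\mathbf a_l^\top\le u_l$. So Lemma A.2, with normalization by $\mathbf G_i(\mu)$ and $R=1/k$, gives

$$\tfrac12\mathbf G_i(\mu)\preceq\mathbf P_{j(i)}\preceq\tfrac32\mathbf G_i(\mu)\tag{4}$$

except with probability $2ne^{-k/12}$ for each $i$.

*Estimation.* Let $\boldsymbol\Gamma\in\mathbb R^{n\times k}$ and $\mathbf g_l\in\mathbb R^{1\times k}$ have independent standard Gaussian entries, and set

$$\mathbf Y_j=\mathbf P_j^{-1}\Big(\sqrt\mu\,\boldsymbol\Gamma+\sum_{l\le j}\mathbf x_l^\top\mathbf g_l\Big).$$

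The columns of $\mathbf Y_j$ are independent centered Gaussians with covariance $\mathbf P_j^{-1}$. Hence the ratio of $\|\mathbf a_i\mathbf Y_{j(i)}\|^2/k$ to $\mathbf a_i\mathbf P_{j(i)}^{-1}\mathbf a_i^\top$ is distributed as $\chi_k^2/k$. It lies in $[\frac12,\frac32]$ except with probability $2e^{-k/32}$. Together with (4), this gives

$$\ell_i(\mu)\le3\|\mathbf a_i\mathbf Y_{j(i)}\|^2/k\le9\ell_i(\mu),$$

as required. A union bound over the rows and the $J$ rounds makes the failure probability at most $1/U$.

*Cost.* We scan the rows in order, keeping only the current $\mathbf Y_j$. Evaluating the estimates takes time $O(bk)$. Multiplying both sides by $\mathbf P_j$ verifies the update

$$\mathbf Y_j=\mathbf Y_{j-1}+\mathbf h_j(\mathbf g_j-\mathbf x_j\mathbf Y_{j-1}),\qquad\mathbf h_j=\mathbf P_j^{-1}\mathbf x_j^\top .$$

Given $\mathbf h_j$, this takes time $O(nk)$, for a total of $O(\rho n^2\log^3n)$.

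We compute the vectors $\mathbf h_j$ in blocks. Let $\mathbf X$ hold the next $n$ selected rows, or all that remain, and let $\mathbf P$ be the matrix $\mathbf P_j$ just before them. Take the Cholesky factorization $\mathbf I+\mathbf X\mathbf P^{-1}\mathbf X^\top=\mathbf C^\top\mathbf C$, with $\mathbf C$ upper triangular. Write $\mathbf X_l$ for the first $l$ rows of $\mathbf X$, and $\mathbf C_l$ for the leading $l\times l$ block of $\mathbf C$. Then

$$(\mathbf P+\mathbf X_l^\top\mathbf X_l)^{-1}\mathbf X_l^\top=\mathbf P^{-1}\mathbf X_l^\top(\mathbf I+\mathbf X_l\mathbf P^{-1}\mathbf X_l^\top)^{-1}=\mathbf P^{-1}\mathbf X_l^\top\mathbf C_l^{-1}\mathbf C_l^{-\top}.$$

Comparing last columns, the $l$-th vector $\mathbf h$ of the block is the $l$-th column of $\mathbf P^{-1}\mathbf X^\top\mathbf C^{-1}$ divided by the entry $C_{ll}$.

A block, including the update of $\mathbf P$, thus needs $O(1)$ products, inversions and factorizations. These take time $O(n^{\omega+\gamma/4})$ and space $O(n^2)$. There are $O(\rho\log^2n)$ blocks, so they take time $O(n^{\omega+\gamma})$ in total. ∎

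### 3.2 Algorithm

Let $s=\lceil9D/\delta\rceil$ and $B=2ns=\Theta(\frac{n^2}{\epsilon^2}\log^2n)$.

**Algorithm 2** BATCHED DOUBLE-OR-DELETE

Run Algorithm 1 with Step 3 replaced as follows. While the stored rows have at least $B$ nonzero entries, perform a *sweep*:

1. Compute the estimates $\tilde\ell_i$ of Lemma 3.1, using fresh randomness.
2. Set aside the $s$ rows with the largest estimates.
3. Flip each of the other stored rows once, oldest first.

*Proof of Theorem 1.2.* Fewer than $B+n$ nonzero entries are stored at any time, which gives the space bound.

Suppose the estimates in a sweep are correct. A row with $\tilde\ell_i>\delta$ has $\ell_i>\delta/9$, and by Lemma 2.2 there are at most $s$ such rows. So every row that is flipped starts the sweep with score at most $\delta$. Flipping older rows does not change its score. Hence every flip obeys the rule of Algorithm 1.

The last $W$ arrivals involve at most $2W$ rows, each flipped $O(\log n)$ times. Every sweep flips some row, so these arrivals trigger $O(W\log n)$ sweeps. Except with probability $O(W\log n)/U$, all of them have correct estimates. The proof of (1) in Section 2 now applies, with the process also stopped just before the flips of the first incorrect sweep among these.

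It remains to bound the time. A sweep costs $O(B\log n+n^{\omega+\gamma})$, and the rows it flips hold at least $B-ns=B/2$ nonzero entries. Let $\theta_in$ be the number of nonzero entries of $\mathbf r_i$, and let $T_i$ be the position of the first tail in its coin sequence. Row $i$ is flipped at most $T_i$ times, so the number of sweeps is at most

$$\frac{2n}B\sum_i\theta_iT_i.$$

The $T_i$ are independent, and $\mathbb E\,e^{T_i/2}=\sqrt e/(2-\sqrt e)<e^2$. Since $0\le\theta_i\le1$, concavity gives $\mathbb E\,e^{\theta_iT_i/2}\le e^{2\theta_i}$. As $\sum_i\theta_i=\mathrm{nnz}/n$, Markov's inequality yields

$$\Pr\Big[\sum_i\theta_iT_i\ge6\,\mathrm{nnz}/n\Big]\le e^{-\mathrm{nnz}/n}.$$

If $\mathrm{nnz}<B$ there are no sweeps. Otherwise the right side is at most $1/U$, so with high probability there are at most $12\,\mathrm{nnz}/B$ sweeps. All other work takes time $O(|S|+\mathrm{nnz})$. Since $B=\Omega(n^2/\epsilon^2)$, the stated time bound follows. ∎

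## A Notation and Preliminaries

We write $\mathbf X\preceq\mathbf Y$ when $\mathbf Y-\mathbf X$ is positive semidefinite. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}$ is the least nonzero singular value.

A real number occupies one word. Arithmetic operations, square roots, and draws of Bernoulli or Gaussian variables take unit time. Rows are given and stored as lists of their nonzero entries.

### A.1 Auxiliary Lemmas

**Theorem A.1** (Matrix Bernstein [Tro12, Theorem 1.4, applied to both signs]). *Let $\mathbf Z_i$ be finitely many independent symmetric $n\times n$ random matrices with $\mathbb E\,\mathbf Z_i=0$, $\|\mathbf Z_i\|\le R$ and $\|\sum_i\mathbb E\,\mathbf Z_i^2\|\le v$. Then for $y>0$,*

$$\Pr\Big[\Big\|\sum_i\mathbf Z_i\Big\|\ge y\Big]\le2n\exp\Big(-\frac{y^2}{2v+2Ry/3}\Big).$$

We use it in the following familiar form.

**Lemma A.2** (Independent sampling). *Let $\mathbf V_i\succeq0$ be $n\times n$ matrices with $\sum_i\mathbf V_i\preceq\mathbf I$. Let $z_i$ be independent, equal to $c_i\ge1$ with probability $1/c_i$ and to $0$ otherwise. If $c_i\|\mathbf V_i\|\le R$ whenever $c_i>1$, then for $0<y\le1$,*

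$$\Pr\Big[\Big\|\sum_i(z_i-1)\mathbf V_i\Big\|\ge y\Big]\le2n\,e^{-y^2/(3R)}.$$

*Proof.* The matrices $\mathbf Z_i=(z_i-1)\mathbf V_i$ have mean zero and norm at most $R$. Also $\mathbb E\,\mathbf Z_i^2=(c_i-1)\mathbf V_i^2\preceq R\,\mathbf V_i$. Apply Theorem A.1 with $v=R$. ∎

Section 3 also uses three standard facts:

- A sum of independent Bernoulli variables with total mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.
- For $0<y<1$, $\Pr[|\chi_k^2/k-1|\ge y]\le2e^{-ky^2/8}$.
- For every constant $\beta>0$, products of $n\times n$ matrices, inverses of triangular or positive definite matrices, and Cholesky factorizations can be computed by block recursion in time $O(n^{\omega+\beta})$ [BH74]. Evaluated depth first, the recursions use $O(n^2)$ space.
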